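# THE NUMBER OF BREAKPOINTS OF PARAMETRIC EQUILIBRIUM PRICES IN A SINGLE COMMODITY SPATIAL MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parametric pivoting algorithm of Pang and Lee follows the equilibrium prices of a linear spatial model as a uniform surcharge on shipments falls to zero. Each breakpoint of this price path requires a pivot. We show that the worst-case number of breakpoints for $N$ regions is $2^{\Theta(N)}$ in the Euclidean plane and $N^{\Theta(\log N)}$ on a line or a tree. For a minor-closed class of road networks, the number is polynomially bounded if and only if the class excludes a path. It is quasi-polynomially bounded whenever the class excludes a ladder. For the related least-squares problem on generalized networks, with multipliers of either sign, we classify every minor-closed class as polynomial, quasi-polynomial or exponential.

## 1. INTRODUCTION

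In [18], Pang and Lee compute the equilibrium of Glassey's single commodity spatial model [8] by parametric principal pivoting. Their algorithm adds a surcharge $\lambda$ to every unit shipped and follows the equilibrium as $\lambda$ decreases to zero. The prices $p(\lambda)$ are unique and piecewise linear, and each breakpoint costs at least one pivot under any tie-breaking rule. Pang and Lee establish finite termination and report between 56 and 420 pivots on problems with 40 to 160 regions. They give no bound.

The purpose of this paper is to determine how the number of breakpoints depends on the geography of the model. This number is the size of the path that any such parametric technique must trace. For models with $N$ nodes and arbitrary positive slopes, we obtain the following worst-case results.

- For regions in the Euclidean plane, the number is $2^{\Theta(N)}$.
- For regions on a line, or on a road network which is a tree, it is $N^{\Theta(\log N)}$. Thus the algorithm is not polynomial even on a single straight road.
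- For a minor-closed class of road networks, it is polynomial exactly when the class excludes some path. It is at most quasi-polynomial when the class excludes some ladder.

The prices solve a least-squares problem with difference constraints. We also study this problem with linearly moving targets on generalized networks, where each edge has a multiplier of either sign. There the classification of minor-closed classes is complete. The number of breakpoints is polynomial if a path is excluded and exponential if all chains of triangles are present. In every other case it is superpolynomial but quasi-polynomial.

Our upper bounds count breakpoints. They do not count pivots which reroute shipments without changing the slope of the prices.

The equilibrium for one value of $\lambda$ can be found in strongly polynomial time (Végh [19]), and related single problems on trees have nearly linear algorithms [1]. A recent account of the price formulation is [20]. Exponentially long paths are known for linear complementarity problems (Murty [17], Fathi [6]) and for the lasso [15]. They are also known for linear and quadratic network flows (Zadeh [21], Disser and Skutella [5], Klimm and Warode [13]). Our planar example realizes the graph of [5, 21] with Euclidean distances, and its folding mechanism goes back to Klee and Minty [12]. By contrast, the related one-dimensional weighted fused lasso has only quadratically many breakpoints [2].

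The order $N^{\Theta(\log N)}$ is familiar from parametric shortest paths (Gusfield [9], Carstensen [4], Gajjar and Radhakrishnan [7]), and we borrow the ideas of halving and of recursive construction from that work. Gusfield's argument uses the fact that a shortest path has only $N$ possible middle nodes. Here the two halves of a network communicate through a continuous price and a continuous flow, so a different count is needed. We know of no earlier superpolynomial lower bound for this model on a line, nor of a subexponential upper bound on trees.

The paper is organized as follows. Section 2 formulates the model and lists the graph theory we use. Section 3 counts the states of a piecewise linear network with any fixed number of parameters. Section 4 constructs problems with many breakpoints. Section 5 derives the principal results and ends with some concluding remarks.

## 2. PRELIMINARIES

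**2.1 Model Formulation.** Region $\alpha$ has an intercept $a_\alpha$ and a slope $b_\alpha>0$. The costs $c_{\alpha\beta}\ge0$ satisfy the triangle inequality, with $c_{\alpha\alpha}=0$. For $\lambda\ge 0$, an equilibrium consists of prices $p$ and shipments $x\ge0$ such that

$$p_\alpha=a_\alpha-b_\alpha\sum_\beta(x_{\beta\alpha}-x_{\alpha\beta}),\tag{1a}$$

$$p_\alpha+c_{\alpha\beta}+\lambda-p_\beta\ge0,\qquad x_{\alpha\beta}(p_\alpha+c_{\alpha\beta}+\lambda-p_\beta)=0.\tag{1b}$$

Eliminating $p$ gives the parametric linear complementarity problem of [18], whose parametric vector consists of ones. Conditions (1) are also the Kuhn–Tucker conditions for

$$\text{minimize }\ \tfrac12\sum_\alpha (p_\alpha-a_\alpha)^2/b_\alpha\quad\text{subject to }\ p_\beta-p_\alpha\le c_{\alpha\beta}+\lambda .\tag{2}$$

Hence $p(\lambda)$ is unique, continuous and piecewise linear. A *breakpoint* of such a function is an interior point of its domain at which it is not locally affine. The prices are affine between successive pivots, so there are at least as many pivots as breakpoints.

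A *road network* is a connected simple graph with positive edge lengths. The regions form a nonempty set of its nodes, and $c$ is the shortest-path distance. In this case $N$ counts all nodes. Otherwise $N$ is the number of regions. We write $z_+=\max(z,0)$.

**Proposition 1.** *Let $u$ minimize*

$$F_\lambda(u)=\sum_\alpha b_\alpha^{-1}\left[(u_\alpha-a_\alpha-\lambda/2)_+^2+(a_\alpha-u_\alpha-\lambda/2)_+^2\right]\tag{3}$$

*subject to $u_\beta-u_\alpha\le c_{\alpha\beta}$. Then*

$$p_\alpha(\lambda)=a_\alpha+(u_\alpha-a_\alpha-\lambda/2)_+-(a_\alpha-u_\alpha-\lambda/2)_+ .\tag{4}$$

*On a road network one may instead use a variable at every node, and bound $|u_\beta-u_\alpha|$ by the length of $\alpha\beta$ for each edge.*

*Proof.* A vector $p$ is feasible in (2) if and only if some feasible $u$ satisfies $|p_\alpha-u_\alpha|\le\lambda/2$ at all regions. Sufficiency is clear. For necessity, take $u_\beta=\min_\alpha(p_\alpha+c_{\alpha\beta})+\lambda/2$. Minimizing first over $p$, with $u$ fixed, gives (3) and (4). Q.E.D.

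We shall also consider the *projection problem*

$$\text{minimize }\ \sum_v g_v(u_v-a_v-ts_v)^2\quad\text{subject to }\ u\in P,\tag{5}$$

where all $g_v>0$, $P$ is a nonempty polyhedron and $t\in[0,1]$. We call $a_v+ts_v$ the *target* of $v$. The problem is on a *generalized network* with simple graph $G$ if $P$ is defined by one condition

$$u_\beta-\gamma_eu_\alpha\in I_e\tag{6}$$

for each edge $e=\alpha\beta$. Here $\gamma_e\ne0$, and $I_e$ is a closed, possibly unbounded, interval.

The next observation allows us to pass to limits without any nondegeneracy assumption.

**Lemma 2.** *Let $f_n$ and $f$ be continuous piecewise linear maps on an interval, with $f_n\to f$ pointwise. If $f$ has $R$ breakpoints, then $f_n$ has at least $R$ for all large $n$.*

*Proof.* Take disjoint intervals around the breakpoints of $f$. In each, three points witness that $f$ is not affine. For large $n$ they witness the same for $f_n$. Q.E.D.

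**2.2 Graphs.** A *minor* of a graph is obtained by deleting nodes and edges and contracting edges. The *ladder* $L_r$ is the $2\times r$ grid. The *triangle chain* $T_r$ is obtained from a path with $r$ edges by adding, for each edge, a new node adjacent to both its ends. By contracting alternate rungs, one sees that $T_r$ is a minor of $L_{2r+1}$.

A *block* is a maximal 2-connected subgraph, a bridge, or an isolated node. A *chain* consists of blocks $B_1,\dots,B_L$ and distinct nodes $v_0,\dots,v_L$ with $v_{i-1},v_i\in B_i$, the blocks being otherwise disjoint. We use three published theorems.

**(G1)** (Bodlaender [3].) A graph with $n$ nodes and treewidth $w$ has a rooted binary tree decomposition of depth $O(\log n)$ whose bags have at most $3w+3$ nodes.

**(G2)** (Huynh, Joret, Micek, Seweryn and Wollan [11].) For every $r$ there is an $h$ with the following property. Every graph without an $L_r$ minor has a proper coloring with at most $h$ colors such that, in each 2-connected subgraph, some color occurs exactly once.

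**(G3)** (Koebe [14].) The nodes of a planar graph can be represented by discs with disjoint interiors so that two discs touch exactly when their nodes are adjacent.

A function of $m$ is *quasi-polynomial* if it is at most $2^{(\log m)^{O(1)}}$ for large $m$. Such bounds are preserved by products, by composition and by raising to the power $\log m$.

## 3. BASIC PROPERTIES OF PIECEWISE LINEAR NETWORKS

Our objective in this section is to count the states of a network as its parameters vary. We first reduce this to a count in which there are no parameters but a few node values are free. We then carry out that count along the blocks of the graph.

A *network* on a simple graph $G$ has a variable $u_\alpha$ at each node, a parameter $\theta\in\mathbb R^d$, and finitely many *elements*. Element $e$ has a *tension* $z_e=\ell_e(u)+o_e(\theta)$, where $o_e$ is affine. There are three kinds of elements:

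- one *link* for each edge $\alpha\beta$, with $\ell_e(u)=u_\beta-\gamma_eu_\alpha$ and $\gamma_e\ne0$;
- any number of *shunts* at each node $\alpha$, with $\ell_e(u)=u_\alpha$;
- any number of *free elements*, with $\ell_e=0$.

The network is *pure* if every $\gamma_e$ equals 1.

Each element has a continuous function $\phi_e:\mathbb R\to\mathbb R$ and a partition of $\mathbb R$ into finitely many intervals. On each interval, $\phi_e$ agrees with a specified affine function of positive slope. The *size* $m$ of the network is the number of nodes plus the total number of intervals. The *current* at $\alpha$ is

$$J_\alpha=\sum_e\phi_e(z_e)\,\partial\ell_e/\partial u_\alpha .$$

Some nodes may be designated *terminals*. The terminals of a chain are always its two end nodes $v_0$ and $v_L$. A *solution* is a pair $(u,\theta)$ with $J_\alpha=0$ at every nonterminal node. Its *pattern* is the list of the intervals containing the tensions. The patterns of a network are those of its solutions. We record four elementary facts.

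**(N1) Convexity.** The solutions with a given pattern form a convex set, on which all currents are affine.

**(N2) Differences.** A solution exists for any $\theta$ and any terminal values, as one sees by minimizing $\sum_e\int_0^{z_e}\phi_e$. The difference of two solutions with the same $\theta$ satisfies $\Delta\phi_e=k_e\Delta z_e$ for some numbers $k_e>0$. Thus

$$\Delta J=\Big(\sum_e k_e\ell_e\ell_e^T\Big)\Delta u,\qquad \sum_{\alpha\text{ terminal}}\Delta u_\alpha\Delta J_\alpha=\sum_ek_e(\Delta z_e)^2 .\tag{7}$$

So $\theta$ and the terminal values determine the pattern. They also determine $u$ if $G$ is connected and has a terminal or a shunt.

In a pure connected network, the matrix in (7) is the Laplacian of a connected graph plus a nonnegative diagonal matrix. If there is one terminal, every $u_\alpha$ therefore increases strictly with the terminal value. If there are two terminals $\alpha,\beta$, elimination of the other nodes gives

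$$\Delta J_\alpha=A\Delta u_\alpha-\kappa\Delta u_\beta,\qquad \Delta J_\beta=-\kappa\Delta u_\alpha+D\Delta u_\beta,\qquad A,D,\kappa>0.\tag{8}$$

**(N3) Deleting a node.** We may delete a node and regard its value as an additional parameter. Its links become shunts and its shunts become free elements. No pattern is lost. Here a tension $z=\sigma z'$, with $\sigma\neq0$, is rescaled by using the function $z'\mapsto\sigma\phi(\sigma z')$.

**(N4) Pendant parts.** Let $d=0$. A *pendant part* is a connected subnetwork which meets the rest in one node $\alpha$ and has no terminal elsewhere. Suppose that it has $R$ patterns when $\alpha$ is its terminal. These divide the $u_\alpha$-axis into $R$ intervals, on each of which its current at $\alpha$ is affine.

If this current is strictly increasing, the part can be replaced by a shunt with $R$ intervals, without changing the number of patterns of the whole network. Otherwise, by (7), some nonzero $\Delta u$ annihilates all its forms $\ell_e$. The part then has one pattern and zero current, and can be discarded.

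Now let several networks share the parameter $\theta$. A *joint pattern* is a tuple of their patterns which occur at a common $\theta$. The following proposition uses the lexicographic form of Helly's theorem, a standard device in discrete geometry (see [16]).

**Proposition 3.** *Suppose that each of $n$ networks has at most $M$ patterns at each fixed $\theta\in\mathbb R^d$. Let $R(I)$ be the number of joint patterns of the networks indexed by $I$, with $R(\emptyset)=1$. Then*

$$R(\{1,\dots,n\})\le M^n\sum_{|I|\le d}R(I).$$

*Proof.* Choose one witnessing parameter for each joint pattern, and let $P_0$ be the convex hull of all witnesses. Let $P_{i,\sigma}$ be the convex hull of the witnesses of the tuples whose $i$-th entry is $\sigma$. By (N1), network $i$ has pattern $\sigma$ at every point of $P_{i,\sigma}$.

Assign to a joint pattern $(\sigma_i)$ the lexicographically least point $\theta^*$ of the nonempty polytope $\bigcap_iP_{i,\sigma_i}$. The points of $P_0$ which precede $\theta^*$ form a convex set disjoint from this polytope. By Helly's theorem, that set is already disjoint from $\bigcap_{i\in I}P_{i,\sigma_i}$ for some $I$ with $|I|\le d$. Thus $\theta^*$ is the least point of $P_0\cap\bigcap_{i\in I}P_{i,\sigma_i}$, and is determined by $I$ and $(\sigma_i)_{i\in I}$.

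At most $\sum_{|I|\le d}R(I)$ points are therefore assigned, each to at most $M^n$ joint patterns. Q.E.D.

**Proposition 4.** *Consider a network of size $m$, with $d\ge1$ parameters and no terminals, on a graph of treewidth $w$. Suppose that, at each fixed $\theta$, every subnetwork with at most $3w+3$ terminals has at most $M$ patterns. Then the network has at most $(2M)^{O(d\log m)}$ patterns.*

*Proof.* Regard a set of elements as a subnetwork whose terminals are the nodes it shares with the remaining elements. Take the decomposition in (G1), and assign each element to a bag containing its nodes.

Split the elements belonging to a subtree into those assigned to its root and the rest. Split the rest between the two child subtrees, and repeatedly halve the set assigned to the root. This gives a binary hierarchy of depth $O(\log m)$ which ends in single elements. The terminals of each member lie in one bag. By repeating single elements, we may assume that all leaves have the same depth.

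Let $R_j$ be the largest number of joint patterns of at most $d$ members at depth $j$. A solution of a member restricts to solutions of its children, and their patterns determine its pattern. Proposition 3, applied to at most $2d$ children, gives

$$R_j\le M^{2d}\,4^d\,R_{j+1}.$$

At the last level $R_j\le m^d$. The assertion follows. Q.E.D.

In Propositions 5–8 there are no parameters.

**Proposition 5.** *A network on a tree with one terminal has at most $m$ patterns. A network on a path whose ends are the terminals has at most $m^2$.*

*Proof.* On a tree we can rescale the variables to make the network pure. Suppose that there is one terminal. All node values increase with its value. The change of $\phi_e$ on a link equals, up to a fixed sign, the sum of the changes on the shunts beyond that link. Hence every tension is monotone, which proves the first assertion.

Number the nodes of the path $0,1,\dots$, and list the elements in order: the shunts at 0, the first link, the shunts at 1, and so on. We count the patterns of initial segments of this list. Consider a segment which ends at node $i$ and has terminals 0 and $i$.

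Suppose first that $i\ge1$. The interval occupied by the next element $e$ is determined by $u_i$ if $e$ is a shunt, and by the segment's current $J_i$ if $e$ is a link. By (N1), a pattern can have extensions on both sides of a division between intervals of $e$ only if it occurs at the corresponding value of $u_i$ or $J_i$. When that value is fixed, the preceding argument shows that all tensions are monotone in $u_0$. (Delete node $i$ in the first case, and use $\Delta J_i=0$ in the second.) So each division adds at most $m$ patterns.

The same conclusion holds for $i=0$, since the segment then has at most $m$ patterns in all. There are fewer than $m$ divisions. Q.E.D.

**Proposition 6.** *Consider all networks, or all pure networks, on a class of graphs closed under subgraphs. Let a nondecreasing function $f(m)\ge m$ bound the number of patterns of connected networks with one terminal, of chains, and of blocks with at most $k$ terminals. Then every such network with at most $k$ terminals has at most $f(2mf(m))^{O(k)}$ patterns.*

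*Proof.* Free elements and components without terminals have one pattern. In any other component, form the tree whose vertices are the nodes and the blocks, joined by incidence. Let $S$ be its smallest subtree containing the terminals. If $S$ is a single node, the hypothesis applies directly.

Otherwise the blocks outside $S$ form pendant parts. Replacing them as in (N4) leaves a network of size at most $2mf(m)$. Declare a node to be a terminal if it has degree at least three in $S$, or is adjacent in $S$ to a block of degree at least three. Since $S$ has at most $k$ leaves, cutting at the terminals leaves chains, and blocks with at most $k$ terminals. There are $O(k)$ of these pieces over all components.

Assign each shunt at a terminal to one incident piece. The patterns of the pieces then determine the whole pattern. Q.E.D.

The tensions inside a 2-connected block need not be monotone, so the proof of Proposition 5 does not extend to chains. The next proposition replaces it for pure networks.

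**Proposition 7.** *In a pure network of size $m$ on a chain, assign each shunt to one block containing its node. Suppose that each block $B_i$, with terminals $v_{i-1}$ and $v_i$, has at most $Q$ patterns. Then the chain has at most $(mQ)^{O(\log m)}$ patterns.*

*Proof.* Write $u_i$ for the value at $v_i$. For a solution on a subchain $B_{a+1},\dots,B_b$, the *state* at $v_i$ is the pair $(u_i,f_i)$. Here $f_i$ is the current of $B_i$ at $v_i$, or minus that of $B_{i+1}$. The two definitions agree when $a<i<b$.

By (8), the state at either end determines the solution. Within one pattern, the solution is an affine function of that state. Thus each pattern of a block occupies a convex set in the state plane at either end, defined by at most $2m$ strict or weak linear inequalities. For each block and each of its ends, we obtain at most $2mQ$ *boundary lines*. Every segment joining two states with different patterns of that block meets one of them.

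Let $a<i<b$, and apply (8) to the parts on the left and right of $v_i$, using subscripts 1 and 2. We find

$$\Delta u_i=\frac{\kappa_1\Delta u_a+\kappa_2\Delta u_b}{D_1+A_2},\qquad \Delta f_i=\frac{-\kappa_1A_2\Delta u_a+\kappa_2D_1\Delta u_b}{D_1+A_2}.\tag{9}$$

Call a sequence of distinct solutions on a subchain *orderly* if

- at one end their states lie in order on a straight line, and
- at every interior $v_i$, one coordinate of the state is strictly monotone along the sequence.

By convexity, the terms of an orderly sequence with the same pattern are consecutive. Let $W(L)$ be the largest number of patterns in an orderly sequence on at most $L$ blocks. Clearly $W(1)\le Q$. We claim that, for $2\le L\le m$,

$$W(L)\le 5m^2Q^2\,W(\lfloor L/2\rfloor).\tag{10}$$

By symmetry, suppose that the line is at $v_a$. Fix $t$ with $a\le t<b$, and consider the consecutive pairs of solutions whose patterns first differ in $B_{t+1}$. Such a pair has a common pattern $\sigma$ on $B_{a+1},\dots,B_t$. The terms having this $\sigma$ are consecutive, and their states at $v_t$ lie in order on a line. So fewer than $Q$ pairs belong to each $\sigma$. If $t=a$, there is only one $\sigma$.

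Let $t>a$, and select one pair for each $\sigma$ that has one. Restrict its two solutions to $B_{a+1},\dots,B_t$. Some convex combination of the restrictions has its state at $v_t$ on a boundary line of $B_{t+1}$. This combination is a solution with pattern $\sigma$.

Collect the combinations belonging to one boundary line. The selected pairs are disjoint and ordered, so the combinations retain strict monotonicity at $v_{a+1},\dots,v_t$. Consequently their states lie in order on a line at *both* ends, $v_a$ and $v_t$.

Cut this subchain into two halves of at most $\lfloor L/2\rfloor$ blocks, one of which may be empty. The restrictions to each nonempty half are orderly. Successive combinations have different patterns on at least one half, so there are at most $2W(\lfloor L/2\rfloor)$ combinations. Summing over $t$ and over the boundary lines gives

$$W(L)\le1+L\cdot Q\cdot2mQ\cdot2W(\lfloor L/2\rfloor),$$

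which proves (10). Hence $W:=W(m)\le(mQ)^{O(\log m)}$.

Next, suppose that $X$ patterns of a subchain occur with the state at one end on a given line. Choose one such solution for each pattern, and order them along the line. The node value at that end is then weakly monotone. By the Erdős–Szekeres theorem, the value at the other end is weakly monotone on a subsequence of at least $\sqrt X$ terms. Distinct solutions have $(\Delta u_a,\Delta u_b)\ne0$. By (9), every interior $u_i$ is strictly monotone if the two directions agree, and every interior $f_i$ is strictly monotone if they are opposite. The subsequence is therefore orderly, and $X\le W^2$.

Finally, add the blocks one at a time. A pattern on $B_1,\dots,B_t$ has at most $Q$ extensions. It has more than one only if its convex set of states at $v_t$ meets a boundary line of $B_{t+1}$. Each block therefore adds at most $2mQ^2W^2$ patterns. Q.E.D.

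**Proposition 8.** *Suppose that pure networks of size at most $m$ on the chains of a subgraph-closed class have at most $C$ patterns. Then a connected pure network of size at most $m$ on that class, with one terminal, has at most $m(mC)^{1+\log_2m}$ patterns.*

*Proof.* Let $R_n$ be the maximum when there are at most $n$ nonterminal nodes. We have $R_0\le m$.

Construct a chain from the terminal by entering a largest component of the remaining graph. After each block, enter a largest component hanging beyond that block, and stop when there is none. Every component not entered has at most $n/2$ nodes, and forms a pendant part with its node of attachment.

All node values increase with the terminal value. Its axis thus splits into at most $mR_{\lfloor n/2\rfloor}$ intervals on which every pendant part has a constant pattern. On such an interval, each part can be discarded or replaced by a shunt with one affine piece. What remains is a chain of size at most $m$. Hence $R_n\le mCR_{\lfloor n/2\rfloor}$. Q.E.D.

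Combining these propositions, we obtain the theorem on which our polynomial and quasi-polynomial bounds rest.

**Theorem 9.** *Fix $d\ge1$ and $r$. The number of patterns of a network of size $m$ on $G$, with $d$ parameters and no terminals, is*

*(a) polynomial in $m$, if $G$ has no path with more than $r$ nodes;*

*(b) at most $m^{O(d\log m)}$, if $G$ is a forest;*

*(c) quasi-polynomial in $m$, if the network is pure and $G$ has no $L_r$ minor;*

*(d) quasi-polynomial in $m$, if $G$ has no $T_r$ minor.*

*Proof.* (a) Depth-first search gives a rooted forest with at most $r$ levels such that every edge of $G$ joins a node to an ancestor. We use induction on the number of levels, for all $d$ simultaneously.

Divide the network into its individual free elements and the subnetworks on the trees of this forest. Each has one pattern at each $\theta$. By Proposition 3, the total is at most $(m+1)^dR^d$, where $R$ bounds the number of patterns of one piece. A free element has at most $m$ patterns. In any other piece, delete the root by (N3) and apply the induction hypothesis with $d+1$ parameters.

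(b) By Propositions 5 and 6, a parameter-free network on a forest with at most six terminals has $m^{O(1)}$ patterns. Apply Proposition 4.

(c), (d) In both cases $G$ has a coloring as in (G2). We use induction on the number $h$ of colors, again for all $d$. The case $h=0$ is covered by (a).

Every block has a node whose deletion leaves at most $h-1$ colors. Since treewidth is the maximum over the blocks, it follows that the treewidth is at most $h$. Now consider a parameter-free network on a block, with at most $k$ terminals. Delete the terminals and the node just mentioned. By (N3) and the induction hypothesis with $k+1$ parameters, the block has quasi-polynomially many patterns for each fixed $k$.

By Propositions 4 and 6, it remains to bound parameter-free chains and connected networks with one terminal. In case (c), Propositions 7 and 8 do so.

In case (d), every chain has fewer than $r$ blocks which are 2-connected. Indeed, each such block has a cycle through its two distinguished nodes, and these cycles contract to a triangle chain. A chain therefore splits into at most $r$ paths and fewer than $r$ blocks. The product of their bounds is quasi-polynomial.

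For a network with one terminal, use a second induction, on the largest number $j<r$ of 2-connected blocks in a chain starting at the terminal. If $j=0$, apply Proposition 5. Otherwise take the maximal tree of bridges containing the terminal. Each part hanging from this tree begins with a 2-connected block, and the parts hanging beyond that block have a smaller $j$. Use (N4) first on these outer parts and then on the blocks. Proposition 5 applies to what remains. Altogether we have composed a bounded number of quasi-polynomial bounds. Q.E.D.

## 4. PROBLEMS WITH MANY BREAKPOINTS

In this section we construct projection problems (5) with many breakpoints and then convert them into spatial models.

Order the coordinates of a nonempty polyhedron $P\subset\mathbb R^n$, and fix a target $a$. For $u\in P$, consider the points of $P$ which agree with $u$ before position $i$. Let $h_i(u)$ be the number nearest to $a_i$ among their $i$-th coordinates. It depends only on $u_1,\dots,u_{i-1}$. The *greedy point* $\bar u\in P$ is defined recursively by $\bar u_i=h_i(\bar u)$.

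**Lemma 10.** *As $\varepsilon\downarrow0$, the minimizer of $\sum_i\varepsilon^i(u_i-a_i)^2$ over $P$ tends to $\bar u$.*

*Proof.* By Hoffman's error bound [10], the nonempty solution sets of a linear system with a fixed matrix are Lipschitz functions of the right-hand side, in the Hausdorff distance. Hence $h_i$ is Lipschitz in $u_1,\dots,u_{i-1}$. Moreover, for each $u\in P$ there is a $u'\in P$ which agrees with $u$ before position $i$, has $u'_i=h_i(u)$, and satisfies $\|u'-u\|\le C|u_i-h_i(u)|$.

Let $u$ be the minimizer, with $\varepsilon\le1$. The definition of $h_i$ and optimality in the direction $u'-u$ give

$$(u_i-h_i(u))^2\le(u_i-a_i)(u_i-h_i(u))\le C\varepsilon\|u-a\|\,|u_i-h_i(u)|.$$

Induction on $i$ now yields

$$\|u-\bar u\|\le C'\varepsilon\|u-a\|\le C'\varepsilon\big(\|u-\bar u\|+\|\bar u-a\|\big),$$

where $C'$ does not depend on $\varepsilon$. Q.E.D.

By Lemmas 2 and 10, it suffices to construct targets, affine in $t$, whose greedy point has many breakpoints. For a finite metric $c$, put

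$$P(c)=\{u:\ |u_v-u_w|\le c_{vw}\text{ for all }v,w\}.$$

A Lipschitz function on a subset extends to the whole metric space. Hence the greedy value at $v$ is the point nearest to its target in

$$\Big[\max_{w<v}(\bar u_w-c_{wv}),\ \min_{w<v}(\bar u_w+c_{wv})\Big].\tag{11}$$

**Proposition 11.** *For every $K\ge1$ there is a problem (5) over $P(c)$, where $c$ is the distance between at most $4^K$ points on a line, whose solution has at least $2^{K^2}-1$ breakpoints.*

*Proof.* We add points from left to right, giving the first the target 0. Let $y(t)$ be the greedy value at the last point. Adding a point at distance $c$ performs the following *step*: it moves $y(t)$ by $c$ toward an affine target of our choice, stopping if the target is reached.

Put $q=2^K$ and $\rho=1/(16(K+1)q)$. We follow $y$ at the test points

$$t(w)=\sum_{i=1}^{K+1}w_i\rho^i,\qquad w\in\{0,\dots,q-1\}^{K+1}.$$

Say that $y$ has *profile* $(\mu_1,\dots,\mu_K)$ if

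$$y(t(w))=\text{const}+\sum_{i=1}^K\mu_iw_i\rho^i\quad\text{for all }w.$$

The entries will be integers of absolute value at most $K+1$. Initially they are zero.

We first show how to change one entry $\mu_k$ to an integer $j\ne\mu_k$. Put $j'=j+\operatorname{sgn}(j-\mu_k)$, and suppose that $|j'|\le K+1$ and $\mu_1=\dots=\mu_{k-1}=j'$. Then

$$y(t(w))-j't(w)=\text{const}+(\mu_k-j')w_k\rho^k+e(w),$$

where $|e(w)|\le4(K+1)q\rho^{k+1}=\rho^k/4$. Apart from $e(w)$, this expression takes $q$ levels, separated by gaps of length $(|j-\mu_k|+1)\rho^k$.

For each gap in turn, perform a step whose target is $j't$ plus the current midpoint of that gap, with $c=|j-\mu_k|\rho^k/2$. At every test point the target is more than $c$ away. So all values above it fall by $c$, and all values below it rise by $c$. The chosen gap shrinks to $\rho^k$, while the other gaps and the terms $e(w)$ are unchanged. After $q-1$ steps, the coefficient $\mu_k-j'$ has become $j-j'$. Thus $\mu_k=j$, and no other entry has changed.

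For $|j|\le K+1-k$, we define a procedure $S(k,j)$ which sets $\mu_1,\dots,\mu_k$ equal to $j$ and preserves the later entries. It does nothing if $k=0$. Otherwise it has two stages.

1. If $\mu_k\ne j$, call $S(k-1,j')$ and then change $\mu_k$ to $j$ as above.
2. Call $S(k-1,j)$.

By induction, $S(k,j)$ uses at most $(2^k-1)(q-1)$ steps. After $S(K,1)$ there are at most $4^K$ points, and

$$y(t(w))=\text{const}+\sum_{i=1}^Kw_i\rho^i .$$

Let $w<w'$ be lexicographically consecutive words of length $K$. Then $t(w,0)<t(w,1)<t(w',0)$. The function $y$ has equal values at the first two points and a larger value at the third. It therefore has a breakpoint in each of $q^K-1$ disjoint open intervals. Q.E.D.

**Proposition 12.** *For every $K\ge1$ there is a problem (5) over $P(c)$, where $c$ is the Euclidean distance between $4K+2$ points in the plane, whose solution has at least $2^K-1$ breakpoints.*

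*Proof.* Let $Z_K$ be the graph with ordered nodes

$$x_0,y_0,x'_0,y'_0,\ x_1,y_1,x'_1,y'_1,\ \dots,\ x_K,y_K .$$

For each $k<K$ it contains the two paths $x_k,x'_k,x_{k+1},y_k$ and $x_k,y_{k+1},y'_k,y_k$.

This graph is planar. If $x_k$ and $y_k$ lie on a common face, draw both paths in that face. The new face between them then contains $x_{k+1}$ and $y_{k+1}$. The graph is also bipartite, with *low* nodes $x_k,y'_k$ and *high* nodes $y_k,x'_k$.

Place the nodes at the centers of the discs given by (G3), and let $r_v$ be the radii. Put $u^0_v=-r_v$ at low nodes and $u^0_v=r_v$ at high nodes. For distinct nodes,

$$|u^0_v-u^0_w|\le r_v+r_w\le c_{vw},$$

with equality throughout exactly when $v$ and $w$ are adjacent.

Give $x_0$ the target $u^0_{x_0}+\eta t$, and give $y_0$ the target $u^0_{y_0}$. Every other node $v$ has target $u^0_v-1$ if it is low and $u^0_v+1$ if it is high. For $\eta=0$ the greedy point is $u^0$.

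Now allow a small $\eta>0$ and small displacements of the points. By continuity in (11), $x_0$ and $y_0$ still attain their targets. Every other low node takes the lower end of its interval, and every other high node takes the upper end. These ends are determined by the earlier *neighbors* of the node alone.

Let $\delta_k=\bar u_{x_k}-\bar u_{y_k}$ and $\sigma_k=\bar u_{x_k}+\bar u_{y_k}$. The values at $x'_k$ and $y'_k$ differ from those at $x_k$ and $y_k$ by constants. Hence

$$2\bar u_{x_{k+1}}=\sigma_k+|\delta_k-\tau_k|+\text{const},\qquad 2\bar u_{y_{k+1}}=\sigma_k-|\delta_k-\tau'_k|+\text{const},$$

where

$$\tau_k=c(x_{k+1},x'_k)-c(x_{k+1},y_k)-c(x_k,x'_k),$$

$$\tau'_k=c(y_{k+1},y'_k)-c(y_{k+1},x_k)-c(y_k,y'_k).$$

In the original configuration, $\tau_k=\tau'_k=\delta_k$. The gradient of $\tau_k$ with respect to the position of $x_{k+1}$ is a difference of two unit vectors. They are distinct, because two discs with disjoint interiors cannot touch a third from the same direction. The same holds for $\tau'_k$ and $y_{k+1}$.

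For $k=0,1,\dots$ in turn, we can therefore move $x_{k+1}$ and $y_{k+1}$ so that $\tau_k=\tau'_k$ is the midpoint of the range of $\delta_k$ on $[0,1]$. The displacements tend to zero with $\eta$, so the formulas remain valid. They give

$$\delta_{k+1}=|\delta_k-\tau_k|+\text{const}.$$

Since $\delta_0$ is affine and nonconstant, $\delta_k$ has $2^k$ linear pieces, each covering its whole range. Q.E.D.

**Lemma 13.** *Suppose that a problem (5) over $P(c)$, for $n$ points on a line or in the plane, has $R$ breakpoints. Then there is a spatial model with $2n$ regions at distinct points of the same space, and with distances as costs, whose prices have at least $R$ breakpoints.*

*Proof.* Let $u(t)$ be the solution. Choose $\Lambda>2\max_v|s_v|$ and put $\lambda=\Lambda t$. Place two regions $v^+$ and $v^-$ at each point $v$, with

$$b_{v^\pm}^{-1}=g_v\left(\tfrac12\pm s_v/\Lambda\right),\qquad a_{v^\pm}=a_v\mp Hb_{v^\pm}.$$

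In Proposition 1 the two regions have a common variable $u_v$. Take $H$ so large that, near $u(t)$ for every $t\in[0,1]$, the first term in (3) is positive for $v^+$ and the second is positive for $v^-$. There we have

$$\tfrac12\,\partial F_\lambda/\partial u_v=g_v(u_v-a_v-ts_v).$$

Thus $u(t)$ minimizes the convex function $F_\lambda$ over $P(c)$, and (4) gives $p_{v^\pm}=u_v(t)\mp\lambda/2$. The prices have at least $R$ breakpoints.

The solution of (2) is continuous in the costs. By Lemma 2, we may therefore separate the two regions at each point slightly. Q.E.D.

## 5. CLASSIFICATION OF THE PRICE PATHS

We may now prove the principal results.

**Theorem 14.** *(a) For nonnegative costs satisfying the triangle inequality, $p(\lambda)$ has fewer than $48^N$ breakpoints. For every $K\ge1$, there is a model with $N=8K+4$ regions in the Euclidean plane for which it has at least $2^K-1$.*

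*(b) On a road network which is a tree, $p(\lambda)$ has at most $N^{O(\log N)}$ breakpoints. There are models with at most $N$ regions on a line for which it has at least $N^{(1/4-o(1))\log_2N}$.*

*Both lower bounds apply to the number of pivots of the Pang–Lee algorithm, under every tie-breaking rule.*

*Proof.* The lower bounds follow from Propositions 11 and 12 and Lemma 13.

For the upper bound in (a), call an arc $(\alpha,\beta)$ *tight* at a feasible $u$ if $u_\beta-u_\alpha=c_{\alpha\beta}$. Choose a spanning forest $S$ of the tight arcs, and record its indegree minus its outdegree at each node. This integer vector has $\ell_1$-norm at most $2N$, so it has at most $2^N\binom{3N}{N}\le16^N$ possible values.

The vector determines the tight set. Indeed, if $(u',S')$ gives the same vector, then

$$\sum_Sc_{\alpha\beta}=\sum_S(u_\beta-u_\alpha)=\sum_{S'}(u_\beta-u_\alpha)\le\sum_{S'}c_{\alpha\beta}.$$

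By symmetry equality holds, so both forests are tight at both points. Hence $u-u'$ is constant on each component of either forest, and the tight sets coincide.

Define the *type* of a minimizer in Proposition 1 to be its tight set together with, for each region, which of the two terms in (3) is positive, if either. There are at most $48^N$ types. Suppose that minimizers at $\lambda_1$ and $\lambda_2$ have the same type. Their Kuhn–Tucker conditions interpolate linearly, so $p$ is affine on $[\lambda_1,\lambda_2]$. Interior points of different maximal affine pieces therefore have different types. This proves (a).

For the upper bound in (b), consider any road network, with edge lengths $c_e$. For $\eta>0$, minimize without constraints

$$F_\lambda(u)+\eta^{-1}\sum_{e=\alpha\beta}\big(|u_\beta-u_\alpha|-c_e\big)_+^2+\eta\sum z^2 .\tag{12}$$

In the last sum, $z$ ranges over the differences $u_\beta-u_\alpha$ on the edges and the quantities $u_\alpha-a_\alpha\pm\lambda/2$ at the regions. The stationarity equations are those of a pure network on the road graph. It has two shunts at each region, no terminals, one parameter, and size $O(N^2)$.

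Let $u^\eta(\lambda)$ be the minimizer, and define $p^\eta(\lambda)$ by (4). Each pattern occupies an interval of $\lambda$ on which $p^\eta$ is affine. Thus $p^\eta$ has fewer breakpoints than the network has patterns.

Fix $\lambda$. The minimum of (12) is at most the constrained minimum of $F_\lambda$ plus $O(\eta)$. Since the graph is connected, $u^\eta$ remains bounded as $\eta\to0$, and each limit point is a constrained minimizer. Proposition 1 gives $p^\eta(\lambda)\to p(\lambda)$. By Lemma 2, every applicable bound of Theorem 9 is a bound on the breakpoints of $p$. For trees we use Theorem 9(b). Q.E.D.

**Theorem 15.** *Let $\mathcal G$ be a minor-closed class, and consider spatial models on road networks in $\mathcal G$ with at most $N$ nodes.*

*(a) If $\mathcal G$ excludes some path, the number of breakpoints of $p(\lambda)$ is polynomially bounded. Otherwise its maximum is at least $N^{\Omega(\log N)}$.*

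*(b) If $\mathcal G$ excludes some ladder, the number is quasi-polynomially bounded.*

*Proof.* For the upper bounds, combine the approximation (12) with Theorem 9(a) and (c). If $\mathcal G$ contains every path, it contains the line models of Theorem 14. Q.E.D.

**Theorem 16.** *Let $\mathcal G$ be a minor-closed class. Let $R(N)$ be the largest number of breakpoints of a problem (5)–(6) on a graph in $\mathcal G$ with at most $N$ nodes, multipliers of both signs being allowed. Exactly one of the following holds.*

*(a) $\mathcal G$ excludes some path, and $R(N)$ is polynomially bounded.*

*(b) $\mathcal G$ contains every path but excludes some triangle chain, and*

$$N^{\Omega(\log N)}\le R(N)\le2^{(\log N)^{O(1)}}.$$

*(c) $\mathcal G$ contains every triangle chain, and $R(N)\ge2^{\Omega(N)}$.*

*Proof.* Replace each constraint (6) by the penalty $\eta^{-1}\operatorname{dist}(z_e,I_e)^2+\eta z_e^2$, where $z_e=u_\beta-\gamma_eu_\alpha$. This gives a network on the same graph, with one parameter and one shunt at each node. As for (12), its solution converges to that of (5). Lemma 2 and Theorem 9(a) and (d) give the upper bounds. Proposition 11 gives the lower bound in (b).

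For (c), take variables in the order $u_0,w_0,u_1,w_1,\dots,u_K$. With $\tau_k=2^{-k-1}$, impose

$$w_k+u_k=0,\qquad u_{k+1}-u_k\ge-\tau_k,\qquad u_{k+1}-w_k\ge\tau_k .$$

The graph of these constraints is $T_K$. Let $u_0$ have target $t$, and let all other targets be zero. The greedy point satisfies $\bar u_{k+1}=|\bar u_k-\tau_k|$, so $\bar u_K$ has $2^K-1$ breakpoints. Lemmas 2 and 10 complete the proof. Q.E.D.

*Remark.* The proofs of Proposition 12 and Lemma 13 also work with road distances in $Z_K$. Take all $r_v=1$ and all lengths equal to 2, adjust lengths instead of positions, and attach the second region at each node by a short edge. Exponentially many breakpoints therefore occur on planar road networks of treewidth at most three.

**Conclusion.** The test problems of [18] have costs $d_\alpha+d_\beta$. These are the distances between the leaves of a star, so they belong to the polynomial case of Theorem 15. That guarantee is lost as soon as arbitrarily long paths are allowed, and in the plane the price path can be exponentially long.

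Two questions remain open. For the spatial model itself, we have not located the exact boundary between quasi-polynomial and exponential growth. In particular, ladders and series-parallel road networks are undecided. Also, our lower bounds use slopes of widely different magnitudes, and we do not know whether they persist when all slopes are equal.
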